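# A scheduled SOR iterative method with nearly linear work for bounded-degree M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be a nonsingular M-matrix of order $n$, not necessarily symmetric, with unit diagonal and at most $\Delta$ off-diagonal nonzeros in each row and column. Put $\kappa=\|A^{-1}\|_\infty$. We prove that for every $0<\delta\le1$ there is a fixed sequence of $O(\delta^{-1}n(\Delta\log_2 2n\kappa)^{c})$ single-component SOR steps that halves the maximum norm of every error, where $c$ is an absolute constant. The steps act on the unpreconditioned system, and all their parameters lie in $[2-\delta,2+\delta]$. Parameters above two are necessary: with parameters in $[0,2]$, a tridiagonal example requires $\Omega(n^2)$ steps in any order. The sequence depends on $A$ but not on the right-hand side. We do not claim that it can be found quickly.

**Key-Words:** L-matrix; M-matrix; SOR method; Gauss-Seidel method; Preconditioner; Relaxation parameter

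## 1 Introduction

Consider the linear system
$$Ax=b,\tag{1}$$
where $A\in R^{n\times n}$ is an L-matrix with unit diagonal. A point SOR step at the index $i$ with parameter $w$ is
$$x_i\leftarrow x_i+w\,r_i,\qquad r=b-Ax.\tag{2}$$
The classical method performs (2) for $i=1,\dots,n$ with one value of $w$. For $0<w\le1$ it converges exactly when $A$ is a nonsingular M-matrix [2]. We count any $n$ steps as one sweep.

Several ways of accelerating (2) are known. For consistently ordered positive definite matrices, Young's parameter reduces the number of sweeps to about the square root of the condition number [2]. Scheduled Jacobi relaxation [6] is a form of Richardson's method, and its best schedules also give a square root [7]. For nonsymmetric L-matrices, Gunawardena, Jain and Snyder [4] introduced the preconditioner $I+\tilde S$, which removes the first superdiagonal of $A$, and Kohno et al. [5] added parameters to it. Wu, Li and Huang [1] compared the resulting SOR methods and found $w=1$ to be the best parameter in $(0,1]$.

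Behind these comparisons is the question of how fast relaxation can be on an L-matrix, and how much of that speed requires a preconditioner. One step of the method in [1] is
$$x_i\leftarrow x_i+w\,\frac{r_i-a_{i,i+1}r_{i+1}}{1-a_{i,i+1}a_{i+1,i}}.\tag{3}$$
Our starting point is that (3) is a limit of three plain steps (2), at $i$, $i+1$ and $i$ (Example 1). Thus the preconditioner can be traded for a choice of order and parameters.

In this paper we show that this trade extends to an entire multilevel solver. For every nonsingular M-matrix with boundedly many nonzeros in each row and column, a number of sweeps polylogarithmic in $n\|A^{-1}\|_\infty$ halves the error (Theorem 1). The parameters can be taken in any fixed neighbourhood of $2$, whereas $[0,2]$ does not suffice (Theorem 2). To our knowledge, the best published guarantees for methods using only the steps (2) are of square-root type and require symmetry or information about the Jacobi spectrum.

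Nearly linear solvers for nonsymmetric M-matrices are known [8–10], and the sparsifiers behind them have recently reached optimal size [11]. These solvers work with auxiliary matrices and vectors. We do not improve their running times. The new point is that steps (2), applied to the original equations and a single iterate, are enough.

We borrow several ideas. The diagonal scaling is as in [9], and the estimates for symmetrized Schur complements follow [8,10]. Strongly dominant subsets come from [12], and random terminal sets that keep walks short come from [13]. Computing in occupied registers and then undoing the computation is in the spirit of [14].

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm and its operator norm, and $|\cdot|_1,|\cdot|_2$ for the usual vector norms. For a positive diagonal matrix $D$, let $\|x\|_D=(x^TDx)^{1/2}$, with the same symbol for the operator norm. The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. Constants in $O(\cdot)$ are absolute.

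**Definition 1** An L-matrix has positive diagonal and nonpositive off-diagonal entries. It is a nonsingular M-matrix if $A^{-1}\ge0$. With unit diagonal, this implies $A^{-1}=\sum_{k\ge0}(I-A)^k\ge I$.

**Definition 2** Put $\pi_i=e_ie_i^TA$, so that $\pi_i^2=\pi_i$. The step (2) multiplies the error by $R_i(w)=I-w\pi_i$. A *schedule* of length $M$ is a sequence $(i_t,w_t)_{t\le M}$, and its iteration matrix is $R_{i_M}(w_M)\cdots R_{i_1}(w_1)$. A *row step* is an update $x_i\leftarrow x_i+\chi^Tr$. It multiplies the error by $I-e_i\chi^TA$.

We also write
$$E_i(t)=R_i(1-t)=(I-\pi_i)+t\pi_i,\qquad E_i(s)E_i(t)=E_i(st).$$

**Definition 3** An L-matrix $B$ is *dominant* if all its row and column sums are at least $1$. Its *walk* $X_0,X_1,\dots$ moves from $a$ to $b\ne a$ with probability $|b_{ab}|/b_{aa}$, and otherwise to an absorbing state $\partial$. Vectors are extended by $x_\partial=0$.

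**Lemma 1** [15] Let $v_1,\dots,v_m\in R^N$ and $0<\varepsilon<1$. There are weights $\xi_k\ge0$, of which $O(N/\varepsilon^2)$ are nonzero, such that
$$(1-\varepsilon)\sum v_kv_k^T\preceq\sum\xi_kv_kv_k^T\preceq(1+\varepsilon)\sum v_kv_k^T .$$

**Lemma 2** [16] If $\|Q\|_D\le1$ and $p$ is a polynomial, then $\|p(Q)\|_D\le\max_{|z|=1}|p(z)|$.

**Lemma 3** Let $B$ be dominant with diagonal $D$, and let $S_C$ be its Schur complement onto an index set $C$.

(i) $S_C=D_C(I-Q_C)$, where $(Q_C)_{ab}$ is the probability that the walk from $a$ first returns to $C$ at $b$. The matrix $S_C$ is dominant, and $\|Q_C\|_{D_C}\le1$.

(ii) $|x|_2^2\le x^TBx\le2\|x\|_D^2$, and $\sum_ab_{aa}\mathbb E_a(x_{X_1}-x_a)^2\le2x^TBx$.

**Proof:** The formula in (i) is the Neumann expansion of the eliminated block. Elimination adds nonnegative multiples of eliminated row and column sums to the remaining ones, so dominance is preserved. The norm bound is Schur's test: a nonnegative matrix $N$ with row sums at most $\alpha$ and $\sum_ad_an_{ab}\le\alpha d_b$ has $\|N\|_D\le\alpha$. Part (ii) follows from this test and the identity
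$$2x^TBx=\sum_{a\ne b}|b_{ab}|(x_a-x_b)^2+\sum_a(B\mathbf 1+B^T\mathbf 1)_ax_a^2.\qquad\square$$

**Lemma 4** Suppose every product of consecutive matrices among $G_1,\dots,G_M$ has norm at most $\Gamma\ge1$. If each $G_t$ is changed by at most $\xi\le1/(2M\Gamma)$ in norm, then each such product changes by at most $2M\Gamma^2\xi$.

**Proof:** Expanding the product bounds the change by $\Gamma((1+\Gamma\xi)^M-1)$. □

## 3 The scheduled SOR iterative method

Let $A$ be a nonsingular M-matrix with unit diagonal and at most $\Delta$ off-diagonal nonzeros in each row and column. We may assume $1\le\Delta\le n$. Put
$$\kappa=\|A^{-1}\|,\qquad K=K_0n\kappa^2,\qquad \ell=\lceil600\Delta^3\ln K\rceil,$$
where $K_0$ is a sufficiently large absolute constant. In particular, $\ell\le K^4$.

We first scale the matrix. The vectors $f=A^{-1}\mathbf 1$ and $f'=A^{-T}\mathbf 1$ satisfy $1\le f_i\le\kappa$ and $1\le f_i'\le n\kappa$. Replace $A$ by $\operatorname{diag}(f)^{-1}A\operatorname{diag}(f)$. All the $R_i(w)$ undergo the same similarity, which changes norms by a factor of at most $\kappa$. Until the end of the proof of Theorem 1, $A$ denotes the scaled matrix.

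With $D=\operatorname{diag}(f_if_i')$, the matrix $B=DA$ is dominant and $1\le d_i\le K$. Its walk has transition matrix $Q=I-A$. Each step is absorbed with probability at least $1/K$, so the expected lifetime is at most $K$. Also $\|\pi_i\|\le2$.

Call an edge $(a,b)$ *strong* if $q_{ab}\ge\gamma:=K^{-12}$. The walk uses an edge that is not strong with probability at most $Kn\gamma\le K^{-10}$. Write $a\rightsquigarrow b$ if a directed path of at most $\ell$ strong edges leads from $a$ to $b$.

The plan is as follows. Point steps simulate row steps (Lemma 5). We choose a set $T$ of mutually uncoupled indices which the walk reaches quickly (Lemma 6). Row steps solve the equations outside $T$ (Lemma 7). The residuals on $T$ then serve as registers, in which a sparse triangular solve is carried out (Lemmas 8–11).

**Lemma 5** Let $V$ be a set of $m$ indices, all reachable from $i\in V$ along strong edges inside $V$. Let $\chi$ be supported in $V$, and let $0<\xi\le1/2$ and $0<\delta\le1$. Then $I-e_i\chi^TA$ is within $\xi$ of a product of
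$$O\big(\delta^{-1}[\,m\ln K+\ln(2+|\chi|_1)+\ln(1/\xi)\,]\big)$$
matrices $R_v(w)$ with $|w-2|\le\delta$.

**Proof:** For $t\ne0$, choose $k\ge\max\{1,2|\ln|t||/\delta\}$ with $(-1)^kt>0$. Then
$$E_v(t)=R_v(1+|t|^{1/k})^k,\tag{4}$$
and the parameter on the right is within $\delta$ of $2$. Thus $E_v(t)$ costs $O(\delta^{-1}(1+|\ln|t||))$ admissible steps.

Put $V'=V\setminus\{i\}$ and $\beta=\chi^TAe_i$, and let $\chi'$ be the restriction of $\chi$ to $V'$. Since $e_i^TA(I-\pi_i)=0$,
$$I-e_i\chi^TA=\big[I-e_i\chi'^TA(I-\pi_i)\big]E_i(1-\beta).\tag{5}$$

List $V'$ as $v_1,\dots,v_{m-1}$ so that each $v_s$ receives a strong edge from $i$ or from an earlier $v$. Let
$$G=R_{v_1}(\tfrac12)\cdots R_{v_{m-1}}(\tfrac12).$$
Then $\|G\|\le1$, $\|G^{-1}\|\le3^m$ and $e_i^TAG=e_i^T-e_i^TQG$. Multiplying a nonnegative row vector by $R_v(\frac12)$ leaves half of its mass at $v$ and sends the other half along $Q$. By induction along the list, the numbers $h_v=e_i^TAGe_v$ satisfy $|h_v|\ge(\gamma/2)^m$ for $v\in V'$.

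For any vector $\zeta$ we have $\zeta^TAR_v(w)=(\zeta-w(\zeta^TAe_v)e_v)^TA$. Hence $\chi'^TAG=\zeta^TA$ for some $\zeta$ supported in $V'$ with $|\zeta|_1\le2^m|\chi|_1$. Set
$$c_v=\zeta_v/h_v,\qquad \sigma=\sum_{v\in V'}|c_v|\le(4/\gamma)^m|\chi|_1,\qquad N=G\Big(\sum_{v\in V'}c_v\pi_v\Big)G^{-1}.$$
Then $\pi_iN=e_i\zeta^TAG^{-1}=e_i\chi'^TA$.

For $0<\tau\le1/(2+2\sigma)$, the product $H=\prod_{v\in V'}R_v(\tau c_v)$ is within $(2\tau\sigma)^2$ of $I-\tau\sum c_v\pi_v$. Moreover,
$$\tau E_i(1/\tau)=\pi_i+\tau(I-\pi_i),\qquad E_i(\tau)=(I-\pi_i)+\tau\pi_i .$$
Therefore
$$E_i(1/\tau)\,GHG^{-1}E_i(\tau)=I-\pi_iN(I-\pi_i)+O\big(\tau3^m(1+\sigma)^2\big).$$
The main term is the bracket in (5). If $|1-\beta|<\tau$, replace $1-\beta$ in (5) by $\tau$. The total error is at most $\xi$ for a choice of $\tau$ with
$$\ln(1/\tau)=O\big(m\ln K+\ln(2+|\chi|_1)+\ln(1/\xi)\big).$$
All factors of $G$, $H$ and $G^{-1}$ have the form $E_v(t)$ with $\frac12\le t\le2$. Applying (4) to every factor gives the stated count. □

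**Lemma 6** There are sets $T_0\supseteq T_1\supseteq\dots\supseteq T_J=\emptyset$ with the following properties.

(a) $a_{uv}=0$ for distinct $u,v\in T_0$.

(b) $|T_j|\le\ell n2^{-j}$.

(c) For the walk from any $a$, let $N_j$ count the distinct indices other than $a$ visited before it enters $T_j\setminus\{a\}$ or is absorbed. Then $\mathbb P_a(N_j\ge\ell2^j)\le K^{-11}$.

(d) Suppose $T_j\subseteq C\subseteq T_0$, and distinct $a,b\in C$ satisfy $|(S_C)_{ab}|\ge K^{-2}$. Then there is a chain $a=v_0\rightsquigarrow v_1\rightsquigarrow\dots\rightsquigarrow v_m=b$ of distinct elements of $T_0$ with $m\le\ell2^j$.

**Proof:** Mark each index independently with probability $1/(4\Delta)$. Let $T_0$ consist of the marked indices with no marked neighbour in the undirected graph of $A$. This gives (a), and each index belongs to $T_0$ with probability at least $1/(8\Delta)$. Obtain $T_{j+1}$ by keeping each element of $T_j$ independently with probability $1/2$.

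Let $J$ be least with $2^J>\ell n$. The expectation of $\sum_{j\le J}2^j|T_j|$ is at most $(J+1)n/4\le\ell n/4$. So (b), and with it $T_J=\emptyset$, holds with probability at least $3/4$.

Any $\ell2^j$ indices include at least $\ell2^j/(5\Delta^2)$ at mutual undirected distance at least three. These belong to $T_j$ independently. Hence a fixed set of $\ell2^j$ indices misses $T_j$ with probability at most $\exp(-\ell/(40\Delta^3))\le K^{-15}$. Apply this to each trajectory and sum over $a$ and $j$. The expectation of $\sum_{a,j}\mathbb P_a(N_j\ge\ell2^j)$ is at most $K^{-13}$. By Markov's inequality, some choice satisfies (a)–(c).

For (d), Lemma 3 shows that the walk from $a$ first returns to $C$ at $b$ with probability at least $K^{-3}$. Each of the following events has probability at most $K^{-10}$:

- an edge that is not strong is used;
- $N_j\ge\ell2^j$;
- the walk, viewed from some time onwards, has $N_0\ge\ell$.

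The last bound uses the Markov property and the expected lifetime. So some trajectory first returning to $C$ at $b$ avoids all three events. Its successive distinct visits to $T_0$ are related by $\rightsquigarrow$, and up to $b$ it visits at most $\ell2^j$ indices other than $a$. Erasing loops gives the chain. □

Write $T=T_0$, and let $F$ be its complement. Let $\Pi$ be the projection that keeps $y_T$ and replaces $y_F$ so that $(Ay)_F=0$. Thus $(\Pi y)_a$ is the expected value of $y$ at the first visit to $T\cup\{\partial\}$, and $\|\Pi y\|=\|y_T\|$.

**Lemma 7** For every integer $s\ge1$, some product of at most $s\ell n$ row steps is within $2^{1-s}$ of $\Pi$. Each of these steps has norm at most $1$, has $|\chi|_1\le K$, and satisfies the hypothesis of Lemma 5 with $m\le4\ell^4$.

**Proof:** For $a\in F$, let $V_a$ consist of those $b\in F$ which the walk from $a$ visits before $T$ with probability at least $1/(2\ell^2)$. It contains $a$. By Lemma 6(c), the expected number of indices visited before $T$ is at most $2\ell$. Hence $|V_a|\le4\ell^3$.

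Since $1/(2\ell^2)>2K^{-10}$, every $b\in V_a$ is reached by some trajectory that uses only strong edges and at most $\ell$ indices. Adding these paths to $V_a$ gives a set as in Lemma 5, of size at most $4\ell^4$.

Use the row step at $a$ with $\chi^T=e_a^T(A_{V_aV_a})^{-1}$, extended by zero. It replaces $y_a$ by the expected value of $y$ at the exit from $V_a$. Its matrix is nonnegative with norm at most $1$. Also $|\chi|_1$ is the expected exit time, which is at most $K$. The step fixes the range of $\Pi$ and does not change $y_T$.

Define a chain $a_0,a_1,\dots$ by letting $a_{t+1}$ be the exit point from $V_{a_t}$, and stop it on leaving $F$. Given the past, $a_{t+1}$ equals any specified earlier point with probability at most $1/(2\ell^2)$, by the definition of $V_{a_t}$. So a repetition within $\ell$ moves has probability at most $1/4$. If there is no repetition and $a_\ell\in F$, then $N_0\ge\ell$. Consequently the transition matrix $\hat Q$ of this chain on $F$ satisfies $\hat Q^\ell\mathbf 1\le\frac12\mathbf 1$.

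Let $\hat G\ge0$ describe one pass of the row steps over $F$, acting on vectors that vanish on $T$. If $g\ge0$ and $\hat Qg\le g$, then $\hat Gg\le\hat Qg$. Induction gives $\hat G^t\mathbf 1\le\hat Q^t\mathbf 1$. Therefore every $\ell$ passes halve the norm of $y-\Pi y$. □

If $T$ is empty then $\Pi=0$, and Lemmas 8–11 are not needed. Otherwise let $S=S_T$, and let $D$ also denote the restriction of $D$ to $T$.

We choose an elimination order on $T$. Start with $C_0=T$. Given $C_k\ne\emptyset$, write $S_k=S_{C_k}=(s_{ab})$, and let $j(k)$ be least with $|T_{j(k)}|\le|C_k|/2$. Choose $I_k\subseteq C_k\setminus T_{j(k)}$ with $|I_k|\ge|C_k|/64$ and
$$\sum_{b\in I_k\setminus\{a\}}(|s_{ab}|+|s_{ba}|)\le s_{aa}/4\qquad(a\in I_k).\tag{6}$$
To see that this is possible, sample each candidate with probability $1/16$ and discard those violating (6). By Markov's inequality, a sampled index survives with probability at least $1/2$.

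Put $C_{k+1}=C_k\setminus I_k$. The process ends after $q\le1+64\ln n$ stages. Since $j(k)\ge1$ is nondecreasing, Lemma 6(b) gives
$$T_{j(k)}\subseteq C_{k+1},\qquad 2^{j(k)}|C_k|\le4\ell n.\tag{7}$$

Order $T$ as $I_0,I_1,\dots$, and factor $S=L\Lambda U$ with unit triangular $L,U$ and diagonal $\Lambda=(\lambda_a)$. Put $u_{ab}=-U_{ab}$ for $b>a$, and $u_{a\partial}=1-\sum_{b>a}u_{ab}$. Sums over $b$ below include $\partial$. Define
$$\|x\|_*=\|Ux\|_\Lambda,\qquad \Phi_k(x)=\sum_{a\in I_k}\lambda_a\sum_bu_{ab}(x_a-x_b)^2 .$$
When $S_k$ is applied to $x$, the vector is restricted to $C_k$.

**Lemma 8** For every $k$ and $x$,
$$\Phi_k(x)\le8x^TS_kx,\qquad x^TS_kx\le6q\|x\|_*^2,\qquad\|x\|_*\le4\sqrt q\,\|x\|_D .$$

**Proof:** Run the walk of $S_k$ from $a\in I_k$. Let $\tau$ be its first time at a later index or at $\partial$. By Lemma 3(i), $u_{ab}=\mathbb P_a(X_\tau=b)$, and $\lambda_a/s_{aa}$ is the probability of not returning to $a$ before $\tau$. The walk stays in $I_k$ before $\tau$, so (6) gives $\frac34s_{aa}\le\lambda_a\le s_{aa}$.

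For the measure $\mu=\sum_{a\in I_k}s_{aa}\mathbb P_a$, the column part of (6) gives
$$\mu(X_0,\dots,X_t\in I_k,\ X_t=b)\le4^{-t}s_{bb}.\tag{8}$$
By (8) and Lemma 3(ii), the function $1_{\tau>t}(x_{X_{t+1}}-x_{X_t})$ has $L^2(\mu)$ norm at most $2^{-t}(2x^TS_kx)^{1/2}$. Summing over $t\ge0$ proves the first inequality.

For the second, split $Ux=\sum_jz_j$ with $z_j$ supported on $I_j$, and put $x^{(j)}=U^{-1}z_j$. This vector vanishes on $C_{j+1}$, so its $S_k$-form is zero for $k>j$. For $k\le j$, the vector $S_kx^{(j)}$ is the restriction of $L\Lambda z_j$ to $C_k$ and is supported on $C_j$. Hence the $S_k$-form of $x^{(j)}$ equals its $S_j$-form.

On $I_j$ we have $x^{(j)}=(I-N)^{-1}z_j$, where $N=(u_{ab})_{a,b\in I_j}$. By (6), the row sums of $N$ are at most $1/4$. By (8), $\sum_as_{aa}u_{ab}\le s_{bb}/3$, where the $s_{ab}$ now belong to $S_j$. Schur's test bounds $N$ by $1/3$ in the norm with weights $s_{aa}$. Lemma 3(ii) therefore bounds the form by
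$$2\cdot\tfrac94\cdot\tfrac43\,\|z_j\|_\Lambda^2=6\|z_j\|_\Lambda^2 .$$
The triangle and Cauchy–Schwarz inequalities give the second assertion.

Finally, Jensen's inequality gives $\|x\|_*^2\le\sum_k\Phi_k(x)$. This is at most $8\sum_kx^TS_kx\le16q\|x\|_D^2$. □

Let $\varepsilon=c_0q^{-5}$, where the small absolute constant $c_0$ is fixed in Lemma 10. We choose $K_0$ afterwards, so that $\varepsilon^2/n\ge K^{-2}$.

**Lemma 9** There are upper triangular matrices $\tilde U$ and $\tilde L^T$ with diagonal entries in $[\frac12,2]$, nonpositive off-diagonal entries and nonnegative row sums, such that the following hold.

(a) In each of them, the rows in $I_k$ contain $O(\varepsilon^{-2}|C_k|)$ nonzeros.

(b) If $(a,b)$ is a nonzero off-diagonal position of $\tilde U$ or $\tilde L$, and $\min(a,b)\in I_k$, then a chain as in Lemma 6(d), of length at most $\ell2^{j(k)}$, leads from $a$ to $b$.

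(c) The matrix $Z=(\tilde L\Lambda\tilde U)^{-1}$ satisfies $\|I-ZS\|_*\le56\varepsilon q$.

**Proof:** Fix $k$. Keep the pairs $(a,b)$ with $a\in I_k$ and $u_{ab}\ge\varepsilon^2/n$. Apply Lemma 1 to the vectors
$$\sqrt{u_{ab}}\,\big(e_a,\ \sqrt{\lambda_a}(e_a-e_b)\big)\in R^{I_k}\times R^{C_k},\qquad e_\partial=0 .$$
With the resulting weights, define
$$(\tilde Ux)_a=\sum_{b\text{ kept}}\xi_{ab}u_{ab}(x_a-x_b).$$
This gives (a) and the sign conditions. The discarded $u_{ab}$ in a row sum to at most $\varepsilon^2$. Testing Lemma 1 on $(e_a,0)$ then gives the bounds on the diagonal.

Testing the difference of the two forms in Lemma 1 on the pair $(y,0)$, $(0,x)$ gives
$$\Big|\sum_{(a,b)\text{ kept}}(\xi_{ab}-1)u_{ab}\sqrt{\lambda_a}\,y_a(x_a-x_b)\Big|\le\varepsilon|y|_2\Phi_k(x)^{1/2}.$$
The discarded pairs contribute at most the same amount, by the Cauchy–Schwarz inequality. Hence, by Lemma 8,
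$$\|(\tilde U-U)x\|_\Lambda\le2\varepsilon\Big(\sum_k\Phi_k(x)\Big)^{1/2}\le14\varepsilon q\|Ux\|_\Lambda .$$
Thus $\tilde U=(I+N_1)U$ with $\|N_1\|_\Lambda\le14\varepsilon q$.

Condition (6) is symmetric, so the same argument applies to $S^T$. It gives $\tilde L^T=(I+N_2)L^T$ with the same bound on $N_2$. If $N_2^*$ is the adjoint in the $\Lambda$ inner product, then
$$UZSU^{-1}=(I+N_1)^{-1}(I+N_2^*)^{-1}.$$
This proves (c), since $14\varepsilon q\le1/4$ for small $c_0$.

For (b), let $C$ consist of $\min(a,b)$ and all later indices. It contains $T_{j(k)}$ by (7). The entry $(S_C)_{ab}$ is the corresponding entry of $U$ or $L$ times a pivot, and all pivots are at least $1$. So $|(S_C)_{ab}|\ge\varepsilon^2/n\ge K^{-2}$, and Lemma 6(d) applies. □

Put $W=D^{-1}S$, $Y=I-ZS$ and $m_0=(128q)^2$.

**Lemma 10** If $c_0$ is small enough, then $\|(I-W/2)^{m_0}(Y-W)^2\|_*\le1/2$.

**Proof:** By Lemma 3(i), $\|I-W\|_D\le1$. Expanding $\|(I-W)x\|_D^2\le\|x\|_D^2$ and using Lemma 8 gives
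$$\|Wx\|_D^2\le2x^TSx\le12q\|x\|_*^2 .$$
Hence, by Lemma 8 again, every matrix $N$ satisfies
$$\|NW\|_*\le16q\|N\|_D.\tag{9}$$

Write $H_m=(I-W/2)^m$, so that $\|H_m\|_D\le1$. Lemma 2 gives
$$\|H_mW\|_D\le\max_t2|\sin t||\cos t|^m\le2/\sqrt m .$$
By (9), $\|H_{m_0}W^2\|_*\le1/4$ and $\|W\|_*\le16q$. The identity $H_m=I-\frac12\sum_{j<m}H_jW$ and (9) give $\|H_{m_0}\|_*\le1+8qm_0$. The norm in the lemma is therefore at most
$$\tfrac14+(1+8qm_0)\big(32q\|Y\|_*+\|Y\|_*^2\big)=\tfrac14+O(c_0).\qquad\square$$

For an error vector $y$, call the entries of $\rho=(Ay)_T$ the *registers*. By Lemma 6(a), $\rho=y_T+A_{TF}y_F$. So $(y_F,\rho)$ is a coordinate system, and the change of coordinates has norm at most $2$ in both directions. Let $[\Theta]$ be the map that fixes $y_F$ and replaces $\rho$ by $\Theta\rho$.

**Lemma 11** Each of $[\frac12I]$ and $[-ZD]$ is a product of $O(q^{11}\ell^2n)$ row steps. These steps have $|\chi|_1\le2K$ and satisfy the hypothesis of Lemma 5 with $m\le\ell+1$. Every product of consecutive steps has norm $K^{O(1)}$.

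**Proof:** For $a\in T$, the matrix $E_a(t)$ multiplies $\rho_a$ by $t$. For distinct $a,b\in T$, the row step $I+te_ae_b^TA$ adds $t\rho_b$ to $\rho_a$. Neither changes any other coordinate. Call the second operation *short* if $a\rightsquigarrow b$. In that case Lemma 5 applies with $m\le\ell+1$.

Let $a=v_0\rightsquigarrow\dots\rightsquigarrow v_p=b$ be a chain of distinct registers. For $s=p-1,\dots,1$, add $\rho_{v_{s+1}}$ to $\rho_{v_s}$. Then add $t\rho_{v_1}$ to $\rho_a$, and undo the earlier additions. The net effect is to add $t\sum_{s=1}^p\rho_{v_s}$ to $\rho_a$. If $p>1$, repeat with $p-1$ and $-t$. We have then added $t\rho_b$ to $\rho_a$, using at most $4p$ short operations.

Write $\tilde U=D_U(I-N_U)$ and $\tilde L=(I-N_L)D_L$ with diagonal $D_U,D_L$. Then
$$-ZD=-(I-N_U)^{-1}(D_L\Lambda D_U)^{-1}(I-N_L)^{-1}D.$$
Forward and back substitution apply this matrix in place. They use $O(n)$ scalings and one addition for each nonzero of $N_L$ or $N_U$. By Lemma 9 and (7), the number of short operations is
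$$O\Big(\sum_k\varepsilon^{-2}|C_k|\,\ell2^{j(k)}\Big)=O(q^{11}\ell^2n).$$

The matrices $N_U$ and $N_L^T$ are nonnegative and strictly triangular, with row sums at most $1$. So $(I-N_U)^{-1}$ and $(I-N_L)^{-1}$ have entries in $[0,1]$. They dominate entrywise every consecutive product of additions in the corresponding substitution. A partly completed chain operation has norm at most $(2n)^{O(1)}$, and each diagonal factor has norm at most $K$. This proves the last assertion. □

**Theorem 1** There is an absolute constant $c$ with the following property. Let $A$ be a nonsingular M-matrix of order $n$ with unit diagonal and at most $\Delta\ge1$ off-diagonal nonzeros in each row and column. Put $\mathcal L=\Delta\log_2(2n\|A^{-1}\|)$. For every $0<\delta\le1$ there is a schedule such that

(1) its length is at most $c\,\delta^{-1}\mathcal L^c\,n$;

(2) all its parameters lie in $[2-\delta,2+\delta]$;

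(3) its iteration matrix has maximum norm at most $1/2$;

(4) every product of consecutive factors has maximum norm at most $\exp(c\,\delta^{-1}\mathcal L^c)$.

**Proof:** We work with the scaled matrix. If $y=\Pi y$, then $\rho=Wy_T$. Hence $\Pi[\Theta]$ acts on $y_T$ as $I+(\Theta-I)W$. This equals $Y-W$ for $\Theta=-ZD$, and $I-W/2$ for $\Theta=\frac12I$. By Lemma 10, the map
$$\big(\Pi[\tfrac12I]\big)^{m_0}\big(\Pi[-ZD]\big)^2\tag{10}$$
halves $\|y_T\|_*$ on the range of $\Pi$.

Lemmas 3 and 8 give
$$(6q)^{-1/2}\|x\|\le\|x\|_*\le4\sqrt{qnK}\,\|x\|.$$
Apply $\Pi$ first, and then apply (10) $O(\ln K)$ times. The resulting product has maximum norm at most $1/(4K)$. It consists of $p=O(\ln^3K)$ blocks, each equal to $\Pi$, $[\frac12I]$ or $[-ZD]$. If $T$ is empty, use the single block $\Pi=0$.

Consecutive products of blocks have norm at most $K^{O(p)}$. Replace every $\Pi$ by the product in Lemma 7, with $s=O(p\ln K)$. By Lemma 4, we can choose $s$ so that the whole product changes by at most $1/(8K)$. Expand the other blocks by Lemma 11. We now have a product of $M'=n(\Delta\ln K)^{O(1)}$ row steps, whose consecutive products have norm at most $\Gamma=K^{O(p)}$.

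Replace each row step using Lemma 5 with $\xi=1/(16KM'\Gamma^2)$. Since $\ln(1/\xi)=O(\ln^4K)$, each replacement has length $\delta^{-1}(\Delta\ln K)^{O(1)}$. This proves (1) and (2). By Lemma 4, the whole product changes by at most another $1/(8K)$, so its norm is at most $1/(2K)$. Undoing the scaling costs a factor of at most $\kappa\le K$, which proves (3).

A consecutive product of point steps consists of complete replacements and at most two incomplete ones. The complete part has norm at most $\Gamma+1$, by Lemma 4. Each remaining point step has norm at most $5$. Together with the factor $\kappa$, this proves (4). □

**Corollary 1** Under the hypotheses of Theorem 1, let $0<\eta\le1/2$. Repeating the schedule reduces the maximum norm of the error in (1) by the factor $\eta$, for every $b$ and every initial vector, in $O(\delta^{-1}\Delta\mathcal L^cn\log(1/\eta))$ arithmetic operations. The iterate is the only vector that is modified.

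**Remark 1** The construction does not depend on extremely long numbers. By part (4) and Lemma 4, the parameters can be rounded to $O(\delta^{-1}\mathcal L^c)$ binary digits while the iteration matrix keeps norm at most $3/4$.

The next theorem shows that the interval in Theorem 1 must extend beyond $2$.

**Theorem 2** Let $A=\operatorname{tridiag}(-\frac12,1,-\frac12)$ have order $n$. If a schedule has all parameters in $[0,2]$ and its iteration matrix has maximum norm at most $1/2$, then its length is at least $n(n+1)/48$.

**Proof:** Put $N=n+1$ and start from the error $y_k=k(N-k)$, with $y_0=y_N=0$. Let $g_k=y_k-y_{k-1}$. A step at $k$ adds $\frac w2(g_{k+1}-g_k)$ to $y_k$. For $0\le w\le2$, it replaces $g_k$ and $g_{k+1}$ by convex combinations of these two numbers. Hence $|g_k|\le N$ throughout, and each step changes $\sum y_k$ by at most $2N$.

Initially $\sum y_k\ge nN^2/6$ and $\|y\|\le N^2/4$. At the end $\sum y_k\le nN^2/8$. So at least $nN/48$ steps are needed. □

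**Remark 2** For this matrix $\Delta=2$ and $\kappa\le(n+1)^2/4$. The least number of sweeps is therefore at least $(n+1)/48$ with parameters in $[0,2]$, but only $O(\delta^{-1}(\log 2n)^c)$ with parameters in $[2-\delta,2+\delta]$. There is no conflict with Kahan's necessary condition $0<w<2$ for a constant parameter [3]. His determinant argument only requires $\prod_t|1-w_t|<1$ for a schedule.

## 4 Examples

**Example 1** Put $\tilde d=1-a_{i,i+1}a_{i+1,i}$, which is positive for a nonsingular M-matrix. As in Lemma 5,
$$\lim_{\tau\to0}E_i(1/\tau)R_{i+1}(\tau\alpha)E_i(\tau)=I-\alpha\,a_{i,i+1}\,e_i(e_{i+1}-a_{i+1,i}e_i)^TA .$$
Take $\alpha=-w/\tilde d$ and multiply on the right by $R_i(w)$. This gives
$$\lim_{\tau\to0}R_i(1-\tau^{-1})\,R_{i+1}(-\tau w/\tilde d)\,R_i\big(1-\tau(1-w)\big)=I-\frac w{\tilde d}\,e_i(e_i-a_{i,i+1}e_{i+1})^TA .$$
The right-hand side is the preconditioned step (3). So one sweep of the method in [1] with $I+\tilde S$ is a limit of unpreconditioned schedules of length at most $3n$.

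**Example 2** For the five-point Laplacian on an $N\times N$ grid, $\Delta=4$ and $\kappa=O(N^2)$. Young's optimal SOR method has spectral radius $1-\Theta(1/N)$. For fixed $\delta$, Theorem 1 halves the error in $O((\log 2N)^c)$ sweeps.

Next let $A=I-\alpha Q$, where $0<\alpha<1$ and $Q$ is stochastic, with zero diagonal and boundedly many nonzeros in each row and column. The Jacobi method has spectral radius $\alpha$, and its spectrum may be complex. Here $\kappa=1/(1-\alpha)$, so the number of sweeps in Theorem 1 is polylogarithmic in $n/(1-\alpha)$, whatever the directed graph of $Q$ may be.

## 5 Conclusion

For nonsingular M-matrices with boundedly many nonzeros in each row and column, point SOR steps alone halve the error in a number of sweeps polylogarithmic in $n\kappa$. Neither symmetry nor a preconditioner is required. The value $w=2$ is the exact threshold for this class: any neighbourhood of it suffices, and the interval $[0,2]$ does not.

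The result concerns what relaxation can achieve and is not a practical algorithm. The exponent $c$ is large, the order of the steps is not cyclic, and our construction of the schedule uses dense Schur complements. It remains open whether such a schedule can be found in nearly linear time, and whether the dependence on $\Delta$ can be removed.
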